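\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\MI{\mathsf{I}}
\def\ii{\mathrm{i}}
\def\ErrR{\mathrm{ErrR}}
\def\ErrS{\mathrm{ErrS}}
\def\OptR{\mathrm{OptR}}
\def\InfR{\mathrm{InfR}}
\def\InfF{\mathrm{InfF}}
\def\KL{\mathrm{KL}}
\def\Cov{\mathrm{Cov}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}
\def\mmse{\mathrm{mmse}}
\def\info{\mathrm{info}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{From Random-X Back to Fixed-X Regression: Information and Optimal
Prediction Error for General Priors and Covariates of Bounded Kurtosis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction at new covariate values (``Random-X'') differs from prediction at the training values (``Same-X''). Rosset and Tibshirani computed the difference for least squares with covariates built from independent components. We compute it for the optimal predictor, with no such structure on the covariates or on the signal. We assume a linear model with normal noise, dimension $p=O(n)$, bounded signal strength, and bounded kurtosis of the linear combinations of the covariates. The prior and the covariate distribution are otherwise arbitrary. We prove that the mutual information between coefficients and data is given, up to $o(n)$, by a variational formula involving only Fixed-X regressions, in which each covariate value $x$ is discounted by a factor $1-h(x)$. Away from jumps of the learning curves, the minimizing $h$ determines both Bayes prediction errors, and their difference is asymptotically $\sigma^2\mE[h^2/(1-h)]$. It follows that the covariance penalty RCp, with degrees of freedom in place of $p$, is then asymptotically a lower bound for the Bayes rule. It also follows that normal covariates are asymptotically the most informative among all with the same second moments. The main tool is a new central limit theorem for projections of a random vector along nonnormal directions.
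\end{abstract}

\section{Introduction}

A regression function is usually fitted at one set of covariate values and used at another. Much of statistical theory nevertheless treats the covariates as fixed, because Fixed-X linear regression with normal errors is just a normal means problem. \citet{rt} asked what is lost by this simplification. They separated the Same-X prediction error $\ErrS$, measured at the training covariates, from the Random-X error $\ErrR$, measured at a new draw. For least squares in a correct linear model, with covariates that are a linear image of i.i.d.\ variables, they arrived at
\begin{equation}\label{eq:rt}
\ErrR-\ErrS\approx\sigma^2\frac{d^2}{1-d},\qquad d=p/n.
\end{equation}
This is the basis of their covariance penalty RCp. They also found that the formula fails for some dependent, long-tailed covariates, and that the gap can be negative for other estimators.

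One would like to know the cost of random covariates for the prediction problem itself, when the best use is made of whatever is known about the signal. We answer this question for linear models with normal noise and $p=O(n)$. The coefficients may have any prior of bounded signal strength, and the covariates any distribution of bounded kurtosis. In particular, the prior may favor exactly those directions in which the covariates are far from normal.

The answer is a reduction to Fixed-X regression. Given a weight function $w$ with values in $(0,1]$, consider a fixed design with Gram matrix $n\mE[w(x)xx^T]$, and put
$$
\Psi(w)=(\text{mutual information in this Fixed-X regression})
+\frac n2\,\mE\big[w(x)-1-\log w(x)\big].
$$
Theorem \ref{thm:info} shows that the mutual information in the Random-X regression is $\min_w\Psi(w)+o(n)$. This form holds for regular priors, such as bounded product priors. A general prior must first be split into cells, each with its own $w$. Writing the minimizer as $w=1-h$, Theorem \ref{thm:err} shows that, unless the learning curves jump at sample size $n$, the Bayes rule has
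\begin{equation}\label{eq:main}
\ErrS=\sigma^2(1+\mE h)+o(1),\qquad
\ErrR=\sigma^2\,\mE\frac1{1-h}+o(1).
\end{equation}
So \eqref{eq:rt} remains true once the number $d$ is replaced by a function $h(x)$ and the result is averaged. At a jump, \eqref{eq:main} holds as a pair of inequalities at sample sizes $(1\pm\alpha)n$, for every $\alpha\in(0,1)$.

\subsection{Notation and assumptions}

Let $\beta\in\mR^p$ have prior $\pi$, and let
$$
y_i=x_i^T\beta+\epsilon_i,\qquad x_i\sim Q,\quad\epsilon_i\sim N(0,\sigma^2),\qquad i=1,2,\ldots,
$$
with $\beta$ and all $x_i,\epsilon_i$ independent. We write $D_k$ for the first $k$ pairs, $(x,y)$ and $(x',y')$ for two further pairs, and $\mE_x$ for expectation over $x\sim Q$ alone. The objects $p,Q,\pi$ may depend on $n$. We assume that $\Sigma=\mE[xx^T]$ is finite and invertible, and that for fixed constants $\gamma,K,R$:
\begin{enumerate}
\item[(A1)] $p\le\gamma n$;
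\item[(A2)] $\mE(x^Tu)^4\le K(u^T\Sigma u)^2$ for all $u\in\mR^p$;
\item[(A3)] $\beta^T\Sigma\beta\le R^2\sigma^2$ almost surely.
\end{enumerate}
These hold throughout unless we say otherwise. Condition (A2) concerns only one-dimensional marginals. It covers log-concave distributions, polynomial features of bounded degree in normal inputs, and mixtures of these with weights bounded below. It does not imply that $\|x\|$ concentrates, or that any $x^Tu$ is nearly normal.

By a change of coordinates and units, we take $\Sigma=I_p$ and $\sigma=1$ from now on. Then $\|\beta\|\le R$, and (A2) with Minkowski's inequality gives
\begin{equation}\label{eq:mom}
\mE(x^TMx)^2\le K(\tr M)^2\quad(M\succeq0),\qquad \mE(x^Tx')^4\le K^2p^2.
\end{equation}
Limits are taken as $n\to\infty$ along an arbitrary sequence of models satisfying (A1)--(A3), so they are uniform over such models.

The Bayes rule from $k$ pairs is $\hat f_k(x)=x^T\mE(\beta\,|\,D_k)$. Its prediction errors, averaged over the prior, are
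$$
\ErrR_k=1+\mE\big(x^T\beta-\hat f_k(x)\big)^2,\qquad
\ErrS_k=1+\mE\big(x_1^T\beta-\hat f_k(x_1)\big)^2.
$$
No procedure does better in either sense, and both errors are nonincreasing in $k$. We write $\MI$ for mutual information, $H$ for entropy, and $\InfR_n=\MI(\beta;D_n)$. The last quantity is also the optimal cumulative regret, averaged over the prior, of Random-X prediction under logarithmic loss.

\subsection{Related work}

For least squares, \citet{mourtada} proved that the value in \eqref{eq:rt} is asymptotically a lower bound over all covariate distributions. \citet{elkaroui} showed through elliptical examples that high-dimensional formulas depend on more than $\Sigma$. For empirical risk minimizers, \citet{ms} proved universality assuming approximately normal projections, and its failure has been studied by \citet{ml}, \citet{wen} and \citet{yaakoubi}. These papers analyze particular estimators.

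For i.i.d.\ coefficients and designs with i.i.d.\ entries, our formula reduces to the replica prediction of \citet{tanaka} and \citet{gv}. \citet{km} proved one inequality for binary coefficients. Proofs of equality are due to \citet{rp}, \citet{bmdk} and \citet{bkmmz}. Extensions cover certain products of random matrices \citep{bmmk}, rotationally invariant designs under a high-temperature condition \citep{lfsw}, and matrix sensing with invariant priors \citep{xmzk}. Each uses independence, invariance or approximately normal projections. We know of no published formula under a moment condition alone, even for i.i.d.\ coefficients.

Our proof borrows several ideas. Studying the information one observation at a time, and reading decorrelation from its second difference, follows \citet{rp}; see also \citet{montanari}. The lower bound is a discrete version of the adaptive interpolation of \citet{bm}, with order-preserving matrix paths as in \citet{reeves}. The main new ingredient is Theorem \ref{thm:clt}. Classical results on typical projections \citep{sudakov,df} take the direction $x$ to be normal or uniform on a sphere, and they are false under (A2) alone. We show that they are restored if the projected vector is hard to estimate from a very noisy copy of itself.

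\section{A weighted Fixed-X problem}

\subsection{Experiments between Fixed-X and Random-X}

A \emph{state} is a pair $(k,S)$, with $k\ge0$ an integer and $S\succeq0$ a $p\times p$ matrix. Its data $D$ consist of $D_k$ together with
$$
U=(nS)^{1/2}\beta+Z,\qquad Z\sim N(0,I_p)\ \text{independent of everything else}.
$$
Observing $U$ is equivalent to a Fixed-X regression with Gram matrix $nS$. By sufficiency, independent observations with matrices $S$ and $B$ are equivalent to one with matrix $S+B$. Let $m(D)$ and $C(D)$ be the posterior mean and covariance of $\beta$, and set
$$
J(k,S)=\MI(\beta;D),\qquad M(k,S)=\mE\,C(D),\qquad \InfF(S)=J(0,S).
$$
Note that $\tr\,C(D)\le R^2$. Say that $(k',S')$ dominates $(k,S)$ if $k'\ge k$ and $S'\succeq S$. Passing to a dominating state increases $J$ and decreases $M$ in the semidefinite order. It also decreases the information supplied by any further observation that is independent of the data given $\beta$.

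The I-MMSE identity \citep{gsv}, applied conditionally on $D$, states that $\frac{d}{ds}J(k,S+sB)=\frac n2\tr(BM(k,S+sB))$ for $B\succeq0$. Hence
\begin{equation}\label{eq:immse}
\tfrac n2\tr\big(BM(k,S+B)\big)\le J(k,S+B)-J(k,S)\le\tfrac n2\tr\big(BM(k,S)\big).
\end{equation}
The upper bound also holds for each value of $D$, with $C(D)$ in place of $M$. In the same way,
$$
\Delta(k,S):=J(k+1,S)-J(k,S)=\MI(\beta;y\,|\,D,x)\in[0,R^2/2].
$$
Since $M(0,sI_p)\preceq I_p/(ns)$, \eqref{eq:immse} gives $\InfF(B)\le\InfF(sI_p+B)\le nsR^2/2+\tr B/(2s)$. Optimizing over $s$,
\begin{equation}\label{eq:trace}
J(k,S+B)-J(k,S)\le\InfF(B)\le R\sqrt{n\,\tr B}.
\end{equation}

We also need a continuity property of scalar problems \citep[compare][]{wv}. For $u\sim\nu$ on $\mR$ and independent $\epsilon\sim N(0,1)$, write $\info(\nu)=\MI(u;u+\epsilon)$ and $\mmse(\nu)=\mE\,\Var(u\,|\,u+\epsilon)$. Let $\varphi_\nu$ be the characteristic function of $\nu$, and $\tilde\nu$ the law of $u+\epsilon$.

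\begin{lem}\label{lem:cont}
Let $\nu_n,\nu_n'$ be random laws whose fourth moments have bounded expectations. Suppose $\mE|\varphi_{\nu_n}(t)-\varphi_{\nu'_n}(t)|\to0$ for every $t$; this holds in particular if $\mE\,\KL(\tilde\nu_n\|\tilde\nu_n')\to0$. Then $\mE|F(\nu_n)-F(\nu'_n)|\to0$ for each of $F=\Var,\mmse,\info$.
\end{lem}

\begin{proof}
Pinsker's inequality gives $|\varphi_\nu(t)-\varphi_{\nu'}(t)|^2\le2e^{t^2}\KL(\tilde\nu\|\tilde\nu')$, which justifies the sufficient condition. The laws with fourth moment at most $V$ form a weakly compact set, metrized by $\int|\varphi_\nu-\varphi_{\nu'}|e^{-t^2}dt$. The variance is continuous on this set.

Next, $\mmse(\nu)=1-\int g'^2/g$, where $g$ is the density of $\tilde\nu$. With $\phi$ the standard normal density, the integrand is at most $\int(y-u)^2\phi(y-u)\,\nu(du)$, which has integral one in $y$. Both functions converge pointwise when $\nu$ converges weakly, so $\mmse$ is continuous by generalized dominated convergence. Rescaling and integrating the I-MMSE identity shows that $\info$ is continuous too.

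Uniform continuity on each of these compact sets gives convergence in probability. Since $0\le F\le\Var$ is bounded in $L^2$, convergence holds in mean.
\end{proof}

\subsection{The potential and its minimizers}

For bounded $w$, let $A_w=\mE[w(x)xx^T]$. A \emph{weight} is a measurable function $w:\mR^p\to(0,1]$, and its potential is
$$
\Psi(w;\pi)=\InfF(A_w)+n\,c(w),\qquad c(w)=\tfrac12\mE\big[w(x)-1-\log w(x)\big].
$$

\begin{prop}\label{prop:min}
The potential has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:fp}
w(x)=\frac1{1+x^TM(0,A_w)x}\qquad\text{for $Q$-almost every $x$}.
\end{equation}
\end{prop}

\begin{proof}
The function $\InfF$ is concave on positive semidefinite matrices, with gradient $\frac n2M(0,S)$ \citep{rpd}. As the prior is bounded, the tangent inequality extends to singular $S$ by continuity. So if $c(w)<\infty$ and $\tau(x)=x^TM(0,A_w)x$, then
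$$
\Psi(w')-\Psi(w)\le\tfrac n2\,\mE\big[(w'-w)(1+\tau)-\log w'+\log w\big].
$$
The right side vanishes at $w'=w$ and is uniquely minimized at $w'=1/(1+\tau)$. This proves \eqref{eq:fp}. It also shows that we may restrict to weights $1/(1+x^TMx)$ with $M\succeq0$ and $\tr M\le R^2$. The potential is continuous in $M$ on this compact set, by dominated convergence.
\end{proof}

A prior may mix very different kinds of signal, say sparse and dense, and each kind then needs its own weight. A \emph{label} is a measurable function $T=T(\beta)$ with finitely many values. Let $\pi_t$ be the prior conditioned on $T=t$, and define
\begin{equation}\label{eq:star}
\Psi^*(\pi)=\inf_T\Big\{H(T)+\mE\min_w\Psi(w;\pi_T)\Big\}.
\end{equation}
Only Fixed-X experiments enter this definition.

\section{Information in Random-X regression}

\subsection{An upper bound for all covariate distributions}

We first exchange random pairs for Fixed-X observations at a constant rate. The remainder in this exchange will later identify the prediction errors. Given a weight $w$, let $D$ be the data of the state $(k,lA_w/n)$. With $b=\lceil\sqrt n\rceil$, put
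$$
e(k,l)=\mE\,\KL\Big(\mathrm{law}(y\,|\,D,x)\,\Big\|\,N\big(x^Tm(D),1/w(x)\big)\Big),\qquad
\mathcal E(w;\pi)=\frac1b\sum_{j=1}^b\sum_{k=0}^{n-1}e(k,n-1-k+j).
$$

\begin{thm}\label{thm:upper}
Assume (A3) only. For every $n,p,Q$ and every weight $w$,
$$
\InfR_n+\mathcal E(w;\pi)\le\Psi(w;\pi)+2R^2\sqrt n.
$$
Consequently $\InfR_n\le\Psi^*(\pi)+2R^2\sqrt n$.
\end{thm}

\begin{proof}
We may assume $c(w)<\infty$. Write $f(k,l)=J(k,lA_w/n)$ and $g(k,l)=f(k,l+1)-f(k,l)$, so that $0\le g\le R^2/2$. The increment $f(k+1,l)-f(k,l)$ is the differential entropy of $y$ given $(D,x)$ minus that of the noise. Expanding $e(k,l)$ therefore gives the identity
$$
f(k+1,l)-f(k,l)+e(k,l)=\tfrac12\tr\big(A_wM(k,lA_w/n)\big)+c(w).
$$
For $l\ge1$ the trace term is at most $g(k,l-1)$, by \eqref{eq:immse}. Hence
$$
f(k+1,l)-f(k,l+1)+e(k,l)\le c(w)+g(k,l-1)-g(k,l).
$$
Set $l=n-1-k+j$, sum over $k$, and average over $j$. The $f$ terms telescope in $k$ and the $g$ terms telescope in $j$, leaving
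$$
\frac1b\sum_{j=1}^b\big[f(n,j)-f(0,n+j)\big]+\mathcal E(w;\pi)\le nc(w)+\frac{nR^2}{2b}.
$$
Now use $f(n,j)\ge\InfR_n$ and $f(0,n+j)\le\InfF(A_w)+bR^2/2$. For the last claim, apply the bound to each $\pi_t$ and use
\begin{equation}\label{eq:chain}
\InfR_n=H(T)-H(T\,|\,D_n)+\MI(\beta;D_n\,|\,T).\qedhere
\end{equation}
\end{proof}

\subsection{Normality of projections for nonnormal covariates}

The remainder shows that equality requires nearly normal predictive distributions. Decorrelation alone does not give this. If $x$ has independent $\pm1$ entries and $\theta$ is a uniformly chosen signed basis vector, then $x^T\theta$ and $x'^T\theta$ are nearly independent for most $x,x'$, yet each takes only two values. This $\theta$, however, can be recovered from a very noisy observation. The next result shows that such recovery is the only obstruction.

\begin{thm}\label{thm:clt}
Assume (A1) and (A2). Let $\theta\in\mR^p$ be independent of $x,x'$, with $\mE\theta=0$ and $\mE\|\theta\|^2\le R^2$. Put $\varphi_x(t)=\mE_\theta e^{\ii tx^T\theta}$ and $v(x)=\mE_\theta(x^T\theta)^2$. For $\delta>0$ let $U=\theta+Z/\sqrt{\delta n}$, with $Z$ an independent standard normal vector, and define
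$$
\eta=\mE\big\|\mE(\theta\,|\,U)\big\|^2,\qquad
\rho_t=\mE_{x,x'}\big|\Cov_\theta\big(e^{\ii tx^T\theta},e^{\ii tx'^T\theta}\big)\big|^2.
$$
Then for all $t\in\mR$ and $a>0$,
\begin{multline*}
\mE_x\Big[1\{\|x\|^2\le an\}\,\big|\varphi_x'(t)+tv(x)\varphi_x(t)\big|\Big]\\
\le\sqrt\eta\,\bigg(1+R|t|+|t|\sqrt{\frac{K\gamma}\delta}\,\rho_t^{1/4}
+\frac{t^2e^{t^2a/(2\delta)}(K\gamma)^{3/4}}{\delta\,n^{1/4}}\bigg).
\end{multline*}
\end{thm}

The equation $\varphi'+tv\varphi=0$ characterizes $N(0,v)$; this route to normal approximation is due to \citet{tikhomirov}. What matters in the bound is that the term $1+R|t|$ does not depend on $\delta$.

\begin{proof}
We build an estimator of $\theta$ whose correlation with $\theta$ is the left side. Let $\omega$ be a complex function with $|\omega(x)|\le1\{\|x\|^2\le an\}$. Set $B_\theta=\mE_x[\omega(x)e^{\ii tx^T\theta}xx^T]$, $\bar B=\mE B_\theta$, and
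$$
\Gamma(U)=\mE_x\Big[\omega(x)\,x\,\exp\Big(\ii tx^TU+\frac{t^2\|x\|^2}{2\delta n}\Big)\Big]-\ii t\bar BU.
$$
Its mean over $Z$ is $\Gamma_0=\mE_x[\omega(x)xe^{\ii tx^T\theta}]-\ii t\bar B\theta$. Therefore
$$
\mE[\theta^T\Gamma(U)]=-\ii\,\mE_x\big[\omega(x)\big(\varphi_x'(t)+tv(x)\varphi_x(t)\big)\big].
$$
Choose $\omega$ so that the modulus of this is the left side of the theorem. Conditioning on $U$ shows that the modulus is at most $\sqrt\eta\,(\mE\|\Gamma\|^2)^{1/2}$.

To bound $\Gamma$, let $g_x=tx^TZ/\sqrt{\delta n}$ and $r_x=e^{\ii g_x+\Var_Z(g_x)/2}-1-\ii g_x$. Then $\Gamma=\Gamma_0+\Gamma_1+\Gamma_2$, where
$$
\Gamma_1=\frac{\ii t}{\sqrt{\delta n}}(B_\theta-\bar B)Z,\qquad
\Gamma_2=\mE_x\big[\omega(x)\,x\,e^{\ii tx^T\theta}r_x\big].
$$
Since $\Sigma=I_p$ and $|\omega|\le1$, the first term of $\Gamma_0$ has norm at most one, and $\|\bar B\|_{\rm op}\le1$. So $(\mE\|\Gamma_0\|^2)^{1/2}\le1+R|t|$. Next, by the Cauchy--Schwarz inequality and \eqref{eq:mom},
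$$
\mE\|B_\theta-\bar B\|_F^2\le\mE_{x,x'}\Big[(x^Tx')^2\big|\Cov_\theta\big(e^{\ii tx^T\theta},e^{\ii tx'^T\theta}\big)\big|\Big]\le Kp\sqrt{\rho_t},
$$
so $\mE\|\Gamma_1\|^2\le t^2K\gamma\sqrt{\rho_t}/\delta$. Finally, $\mE_Z[r_x\bar r_{x'}]=e^s-1-s$ with $s=t^2x^Tx'/(\delta n)$, and $|s|\le t^2a/\delta$ when $\omega(x)\omega(x')\ne0$. Thus
$$
\mE\|\Gamma_2\|^2\le\frac{t^4e^{t^2a/\delta}}{\delta^2n^2}\,\mE|x^Tx'|^3
\le\frac{t^4e^{t^2a/\delta}(K\gamma)^{3/2}}{\delta^2\sqrt n}.
$$
The triangle inequality completes the proof.
\end{proof}

\subsection{Splitting the prior}

Although weights form an infinite-dimensional set, (A2) makes the matrices $A_w$ effectively finite-dimensional.

\begin{lem}\label{lem:net}
For every $\zeta>0$, the set $\{A_w:0\le w\le1\}$ contains a $\zeta\sqrt n$-net in Frobenius norm whose size is bounded in terms of $\zeta,K,\gamma$.
\end{lem}

\begin{proof}
Let $\mathcal A$ be the linear map $w\mapsto A_w/\sqrt n$ on $L^2(Q)$. The operator $\mathcal A^*\mathcal A$ has kernel $(x^Tx')^2/n$. By \eqref{eq:mom}, the fourth powers of the singular values of $\mathcal A$ sum to at most $K^2\gamma^2$. So for any $s>0$, the image of the unit ball lies within distance $s$ of a ball of radius $\sqrt{K\gamma}$ in a subspace of dimension at most $K^2\gamma^2/s^4$. Take $s=\zeta/4$ and cover this ball.
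\end{proof}

For a state with data $D$, define the information density and its mean given $\beta$,
$$
L(k,S)=\log\frac{dP_{D|\beta}}{dP_D}(D),\qquad
\Lambda_\beta(k,S)=\mE\big(L(k,S)\,|\,\beta\big)=\KL(P_{D|\beta}\|P_D).
$$
Let $\mathcal S$ consist of the states $(k,sI_p+A_w)$ with $k\le2n$, $0\le s\le1$ and $0\le w\le2$. We measure the heterogeneity of a prior by
$$
\kappa(\pi)=\frac1n\sup_{(k,S)\in\mathcal S}\mE\big|\Lambda_\beta(k,S)-J(k,S)\big|.
$$

\begin{lem}\label{lem:split}\mbox{}
\begin{enumerate}
\item[(i)] Uniformly over $\mathcal S$, we have $\mE|L(k,S)-J(k,S)|\le n\kappa(\pi)+O(\sqrt n)$.
\item[(ii)] For every $\xi>0$ there is $N(\xi)$ such that, for all large $n$, every prior has a label with at most $N(\xi)$ values and $\mE\,\kappa(\pi_T)\le4\xi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Fix $\beta$. Let $L^{(-i)}$ be the information density without the $i$th pair, and let $\beta'$ be drawn from the posterior without that pair. Then
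$$
L-L^{(-i)}=-\epsilon_i^2/2-\log\mE_{\beta'}e^{-(y_i-x_i^T\beta')^2/2}.
$$
By Jensen's inequality this lies between $-\epsilon_i^2/2$ and $\mE_{\beta'}(y_i-x_i^T\beta')^2/2$, so its second moment is $O(1)$ by (A2) and (A3). Also $L$ is Lipschitz in $Z$ with constant $2R\sqrt{n\|S\|_{\rm op}}$, and $\|S\|_{\rm op}\le3$. The Efron--Stein and Gaussian Poincar\'e inequalities give $\Var(L\,|\,\beta)=O(n)$.

(ii) By data processing, $\Lambda_\beta$ increases under domination. Two states $(k,S)$ and $(k',S')$ are both dominated by $(k\vee k',S+|S-S'|)$, where $|\cdot|$ is the matrix absolute value. Comparing each with this state and using \eqref{eq:trace}, we get for every prior
$$
\mE\big|\Lambda_\beta(k,S)-\Lambda_\beta(k',S')\big|\le R^2|k-k'|+3R\sqrt{n\,\tr|S-S'|}.
$$
We have $\tr|S-S'|\le\sqrt p\,\|S-S'\|_F$. So Lemma \ref{lem:net} provides a set $\mathcal N\subset\mathcal S$ of bounded size such that every state in $\mathcal S$ has a neighbor in $\mathcal N$ for which the right side is at most $\xi n$.

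By convexity of the divergence, $0\le\Lambda_\beta\le10R^2n$ on $\mathcal S$. Let $T$ record the integer part of $\Lambda_\beta/(\xi n)$ at each state of $\mathcal N$. It takes a bounded number of values. Replacing $\pi$ by $\pi_T$ subtracts $\iota=\log\{\mP(T|D)/\mP(T)\}$ from the information density. As $\iota\le-\log\mP(T)$ and $\mE e^{-\iota}\le1$, we have $\mE|\iota|\le H(T)+1$. At a state of $\mathcal N$, the mean absolute deviation of $\Lambda_\beta$, computed under the prior $\pi_t$, is at most $\xi n+2\mE(|\iota|\,|\,T=t)$. Passing to a neighboring state adds at most $2\xi n$. Hence
$$
\mE\,\kappa(\pi_T)\le3\xi+2|\mathcal N|\big(H(T)+1\big)/n.\qedhere
$$
\end{proof}

\subsection{A matching lower bound}

\begin{prop}\label{prop:lower}
If $\kappa(\pi)\to0$, then $\InfR_n\ge\min_w\Psi(w;\pi)-o(n)$.
\end{prop}

\begin{proof}
We again exchange pairs for Fixed-X observations, but now choose the weight at each step from the current state.

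\smallskip\noindent\emph{An ordered family of paths.}
For integers $j\ge0$, put $S_{0j}=(j/n)I_p$. For $l=0,\ldots,n-1$, define recursively
\begin{gather*}
k_{lj}=n-1-l+j,\qquad M_{lj}=M(k_{lj},S_{lj}),\qquad \tau_{lj}(x)=x^TM_{lj}x,\\
w_{lj}=\frac1{1+\tau_{lj}},\qquad S_{l+1,j}=S_{lj}+\frac1nA_{w_{lj}}.
\end{gather*}
These objects are nonrandom. We claim that
\begin{equation}\label{eq:order}
k_{l,j+1}=k_{lj}+1,\qquad S_{l,j+1}\succeq S_{lj}+I_p/n.
\end{equation}
Indeed, if this holds at step $l$, then $M_{l,j+1}\preceq M_{lj}$. So $w_{l,j+1}\ge w_{lj}$, and it holds at step $l+1$.

Fix $\varepsilon\in(0,1)$ and let $N=\lceil\varepsilon n\rceil$. Draw $(l,j)$ uniformly from $\{0,\ldots,n-1\}\times\{0,\ldots,N-1\}$. We write $\bar\mE$ for expectation that includes this draw, and drop the subscripts $l,j$. Thus $(k,S)\in\mathcal S$ is the chosen state, $D$ its data, and $C=C(D)$.

\smallskip\noindent\emph{Three averaged bounds.}
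For $\delta\in(0,1)$, let $\eta_\delta=\tr M(k,S)-\tr M(k,S+\delta I_p)$. Then
\begin{equation}\label{eq:three}
\bar\mE\,\eta_\delta\le\frac{R^2\lceil\delta n\rceil}N,\qquad
\bar\mE\,\MI(y;y'\,|\,D,x,x')\le\frac{R^2}{2N},\qquad
\bar\mE\|C\|_F^2\le\frac{R^2(1+R^2)}N.
\end{equation}
Each follows from \eqref{eq:order} by telescoping in $j$. For the first, $\eta_\delta\le\tr M_{lj}-\tr M_{l,j+\lceil\delta n\rceil}$. For the second, the information equals $\Delta(k,S)-\Delta(k+1,S)$, which is at most $\Delta(k_{lj},S_{lj})-\Delta(k_{l,j+1},S_{l,j+1})$. For the third, adding $I_p/n$ to $S$ means observing $\beta+Z$. Given $D$, the best linear use of this observation lowers the squared error by $\tr\{C^2(C+I_p)^{-1}\}\ge\|C\|_F^2/(1+R^2)$. The expectation of this decrease is at most $\tr M_{lj}-\tr M_{l,j+1}$.

\smallskip\noindent\emph{The posterior of $x^T\beta$ is nearly normal.}
Apply Theorem \ref{thm:clt} conditionally on $D$, with $\theta=\beta-m(D)$ and $v(x)=x^TCx$. The expectation of $\eta$ over $D$ is $\eta_\delta$. Given $(D,x,x')$, the covariance of $e^{\ii ty}$ and $e^{\ii ty'}$ is $e^{-t^2}$ times that of $e^{\ii tx^T\beta}$ and $e^{\ii tx'^T\beta}$. So Pinsker's inequality and \eqref{eq:three} give $\bar\mE\rho_t\le e^{2t^2}R^2/N\to0$. By the Cauchy--Schwarz inequality,
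$$
\limsup_n\ \bar\mE\Big[1\{\|x\|^2\le an\}\,|\varphi_x'(t)+tv(x)\varphi_x(t)|\Big]\le R\sqrt{\delta/\varepsilon}\,(1+R|t|).
$$
As $\delta$ is arbitrary, the limit is zero. Differentiating $e^{t^2v/2}\varphi_x(t)$ shows that, for $t\ge0$,
$$
|\varphi_x(t)-e^{-t^2v(x)/2}|\le\int_0^t|\varphi_x'(s)+sv(x)\varphi_x(s)|\,ds.
$$
The integrand has mean at most $R+sR^2$, and $\mP(\|x\|^2>an)\le\gamma/a$. Use dominated convergence, let $a\to\infty$, and conjugate for negative $t$. We obtain
\begin{equation}\label{eq:normal}
\bar\mE\big|\varphi_x(t)-e^{-t^2v(x)/2}\big|\to0\qquad\text{for every }t.
\end{equation}

\smallskip\noindent\emph{Its variance barely depends on $D$.}
Fix the state and let $B=A_w$ with $0\le w\le1$, so that $0\preceq B\preceq I_p$. Enlarge $D$ by an independent Fixed-X observation with matrix $\delta B$, and put
$$
Y=\frac2{n\delta}\,\mE\big(L(k,S+\delta B)-L(k,S)\,\big|\,D\big).
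$$
The conditional expectation is the information in the new observation at the given value of $D$. So \eqref{eq:immse} gives $Y\le\tr(BC)$ and $\mE Y\ge\tr(BM)-\eta_\delta$. Thus $\tr(BC)-Y$ is nonnegative with mean at most $\eta_\delta$. Both states lie in $\mathcal S$, and Lemma \ref{lem:split}(i) yields
$$
\mE|\tr B(C-M)|\le2\eta_\delta+\mE|Y-\mE Y|\le2\eta_\delta+\frac4\delta\big(\kappa(\pi)+O(n^{-1/2})\big).
$$
Letting $n\to\infty$ and then $\delta\to0$ gives $\bar\mE|\tr B(C-M)|\to0$, uniformly in $B$. With $\mathcal B$ the net of Lemma \ref{lem:net},
$$
\mE_x|x^T(C-M)x|\le2\sup_{0\le w\le1}|\tr A_w(C-M)|
\le2\sum_{B\in\mathcal B}|\tr B(C-M)|+2\zeta\sqrt n\,\|C-M\|_F.
$$
By \eqref{eq:three}, $\sqrt n\,\bar\mE\|C-M\|_F$ is bounded. As $\zeta$ is arbitrary, $\bar\mE|v(x)-\tau(x)|\to0$.

\smallskip\noindent\emph{Summing along the paths.}
We may now replace $v$ by $\tau$ in \eqref{eq:normal}. Apply Lemma \ref{lem:cont} with $F=\info$ to the posterior law of $x^T\theta$ and to $N(0,\tau(x))$. Their fourth moments are controlled by (A2) and \eqref{eq:mom}. We conclude that
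$$
u_{lj}:=\tfrac12\mE\log(1+\tau_{lj}(x))-\Delta(k_{lj},S_{lj})
\qquad\text{satisfies}\qquad\bar\mE|u_{lj}|\to0.
$$
By \eqref{eq:immse} and the identity $w_{lj}\tau_{lj}=1-w_{lj}$,
$$
J(k_{lj}+1,S_{lj})-J(k_{lj},S_{l+1,j})\ge\Delta(k_{lj},S_{lj})-\tfrac12\mE[w_{lj}\tau_{lj}]=c(w_{lj})-u_{lj}.
$$
The left side telescopes in $l$. Let $\bar w_j=n^{-1}\sum_lw_{lj}$. Since $S_{nj}\succeq A_{\bar w_j}$ and $c$ is convex,
$$
\InfR_n+jR^2\ge J\big(n+j,(j/n)I_p\big)\ge\InfF(A_{\bar w_j})+nc(\bar w_j)-\sum_lu_{lj}.
$$
Averaging over $j$ gives $\InfR_n\ge\min_w\Psi(w;\pi)-\varepsilon R^2n-o(n)$. Finally let $\varepsilon\to0$.
\end{proof}

\subsection{Asymptotic calculation of the information}

Call a sequence of priors \emph{regular} if
$$
\kappa_0(\pi):=\frac1n\sup_{0\preceq S\preceq I_p}\mE\big|\Lambda_\beta(0,S)-\InfF(S)\big|\to0.
$$
This is a condition on Fixed-X experiments only.

\begin{thm}\label{thm:info}
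Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] For arbitrary priors, $\InfR_n=\Psi^*(\pi)+o(n)$.
\item[(ii)] For regular priors, $\InfR_n=\min_w\Psi(w;\pi)+o(n)$.
\end{enumerate}
\end{thm}

\begin{proof}
Both upper bounds come from Theorem \ref{thm:upper}. For the lower bounds, apply Lemma \ref{lem:split}(ii) with $\xi=\xi_n\to0$ so slowly that the lemma applies and $H(T)=o(n)$. On cells with $\kappa(\pi_t)\le\sqrt{\xi_n}$, Proposition \ref{prop:lower} holds uniformly, since it applies to the worst such cell for each $n$. The other cells have total probability at most $4\sqrt{\xi_n}$, and always $\min_w\Psi\le\Psi(1)\le nR^2/2$. By \eqref{eq:chain},
\begin{equation}\label{eq:cells}
\InfR_n\ge\MI(\beta;D_n\,|\,T)\ge\mE\min_w\Psi(w;\pi_T)-o(n).
\end{equation}
This proves (i).

For (ii), let $\xi_n$ also satisfy $N(\xi_n)\kappa_0(\pi)\to0$. By the bound $\iota\le-\log\mP(T)$ used in Lemma \ref{lem:split}, the Fixed-X information at $S$ under $\pi_t$ is at least $\mE(\Lambda_\beta(0,S)\,|\,T=t)+\log\mP(T=t)$. So for every weight,
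$$
\Psi(w;\pi_t)\ge\Psi(w;\pi)-\frac{n\kappa_0(\pi)}{\mP(T=t)}+\log\mP(T=t).
$$
Minimizing and averaging gives $\mE\min_w\Psi(w;\pi_T)\ge\min_w\Psi(w;\pi)-nN(\xi_n)\kappa_0(\pi)-H(T)$. Insert this in \eqref{eq:cells}.
\end{proof}

The next result covers, for example, independent sparse coefficients with correlated covariates; the matrix $G$ absorbs the whitening.

\begin{prop}\label{prop:regular}
Let $\beta=Gz/\sqrt n$, where $z$ has $O(n)$ independent coordinates in $[-1,1]$ and $\|G\|_{\rm op}=O(1)$. Then the prior is regular.
\end{prop}

\begin{proof}
For $0\preceq S\preceq I_p$,
$$
\Lambda_\beta(0,S)=-\mE_Z\log\int\exp\Big\{-Z^T(nS)^{1/2}(\beta-\beta')-\tfrac n2(\beta-\beta')^TS(\beta-\beta')\Big\}\pi(d\beta').
$$
As a function of $\beta$, this has Hessian at most $nS$, and gradient of norm at most $2Rn$ when $\|\beta\|\le R$. As a function of $z$, its gradient therefore has squared norm $O(n)$. Resampling $z_j$ increases it by at most $2|\partial_j\Lambda|+2\|G\|_{\rm op}^2$. The one-sided Efron--Stein inequality gives $\Var\,\Lambda_\beta(0,S)=O(n)$.
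\end{proof}

\section{Prediction error and covariance penalties}

\subsection{Random-X and Same-X error of the Bayes rule}

Let $T$ be any label attaining the infimum in \eqref{eq:star} up to $o(n)$. For regular priors, Theorem \ref{thm:info} lets us take $T$ constant. Let $w_t$ be any minimizer of $\Psi(\cdot\,;\pi_t)$, and put
$$
h=1-w_T(x).
$$
By \eqref{eq:fp}, $h/(1-h)$ is the Bayes risk at $x$ in the weighted Fixed-X regression with prior $\pi_T$. Expectations involving $h$ are over both $x$ and $T$.

For $\alpha\in(0,1)$, let $n_\pm=\lceil(1\pm\alpha)n\rceil$. We say that there is \emph{no jump at $n$} if
$$
\lim_{\alpha\to0}\limsup_n\big(\ErrR_{n_-}-\ErrR_{n_+}+\ErrS_{n_-}-\ErrS_{n_+}\big)=0.
$$
Jumps do occur, at recovery thresholds, but they are exceptional. Both learning curves are monotone and bounded. By Helly's theorem, every subsequence therefore has a further subsequence along which there is no jump at $\lceil sn\rceil$ for all but countably many $s>0$.

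\begin{thm}\label{thm:err}
Assume (A1)--(A3). For every fixed $\alpha\in(0,1)$,
\begin{align*}
\ErrR_{n_+}-o(1)\le\mE\frac1{1-h}&\le\ErrR_{n_-}+o(1),\\
\ErrS_{n_+}-o(1)\le1+\mE h&\le\ErrS_{n_-}+o(1).
\end{align*}
In particular, if there is no jump at $n$, then \eqref{eq:main} holds, and
$$
\ErrR_n-\ErrS_n=\mE\frac{h^2}{1-h}+o(1).
$$
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:upper} to each $\pi_t$ and use \eqref{eq:chain}. This gives
$$
H(T\,|\,D_n)+\mE\,\mathcal E(w_T;\pi_T)\le H(T)+\mE\,\Psi(w_T;\pi_T)-\InfR_n+2R^2\sqrt n.
$$
The right side is $o(n)$ by Theorem \ref{thm:info}, so both terms on the left are $o(n)$.

Choose positive integers $a_n=o(n)$ with $\mE\,\mathcal E(w_T;\pi_T)=o(a_n)$, and restrict the sum defining $\mathcal E$ to $k\ge n-a_n$. We find nonrandom $k=n-o(n)$, with $k<n$, and $l=o(n)$, for which the mean of $e(k,l)$ over $T$ tends to zero. Let $W$ consist of $T$ and a Fixed-X observation with Gram matrix $lA_{w_T}$.

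For any data $D$, let $\nu_D$ be the posterior law of $x^T\beta$ given $(D,x)$. Both $\mE\,\Var(\nu_D)$ and $\mE\,\mmse(\nu_D)$ decrease when $D$ is enlarged, and
$$
\ErrR_j=1+\mE\,\Var(\nu_{D_j}),\qquad\ErrS_{j+1}=1+\mE\,\mmse(\nu_{D_j}).
$$
Apply Lemma \ref{lem:cont} to $\nu_{(D_k,W)}$ and the normal law with the same mean and variance $h/(1-h)$. The expected divergence between their noisy versions is the mean of $e(k,l)$. The moment condition follows from (A2), \eqref{eq:mom} and \eqref{eq:fp}. Hence
\begin{equation}\label{eq:target}
\mE\,\Var(\nu_{(D_k,W)})=\mE\frac h{1-h}+o(1),\qquad\mE\,\mmse(\nu_{(D_k,W)})=\mE h+o(1).
\end{equation}
Since $n_-\le k$ for large $n$, the two right-hand inequalities follow.

For the left-hand inequalities we remove $W$. It is independent of the pairs given $\beta$, so the chain rule and \eqref{eq:immse} give
$$
\sum_{j=n}^{n_+-1}\MI(y;W\,|\,D_j,x)\le\MI(\beta;W\,|\,D_n)\le H(T\,|\,D_n)+lR^2/2=o(n).
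$$
So some $j$ in this range has $\MI(y;W\,|\,D_j,x)\to0$. This information equals $\mE\,\KL(\tilde\nu_{(D_j,W)}\|\tilde\nu_{D_j})$. By Lemma \ref{lem:cont}, for $F=\Var$ and $F=\mmse$,
$$
\mE F(\nu_{D_{n_+-1}})\le\mE F(\nu_{D_j})=\mE F(\nu_{(D_j,W)})+o(1)\le\mE F(\nu_{(D_k,W)})+o(1).
$$
Together with \eqref{eq:target}, this completes the proof.
\end{proof}

Because the prior is arbitrary, the theorem also has a frequentist form. For each prior, choose $T$ within $1$ of the infimum in \eqref{eq:star}, and write $r(\pi)=\mE[1/(1-h)]$.

\begin{cor}
Assume (A1) and (A2), and let $\Theta$ be any compact subset of the ball of radius $R$. Let $\ErrR^*_k$ be the minimax Random-X prediction error over $\beta\in\Theta$ from $k$ pairs, with $Q$ known. Then for every fixed $\alpha\in(0,1)$,
$$
\ErrR^*_{n_+}-o(1)\le\sup_{\pi(\Theta)=1}r(\pi)\le\ErrR^*_{n_-}+o(1).
$$
\end{cor}

\begin{proof}
By projection in $L^2(Q)$ we may restrict to linear predictors with coefficients in the ball. The minimax theorem for compact parameter and action spaces then identifies $\ErrR^*_k$ with the supremum of $\ErrR_k$ over priors on $\Theta$. The remainders in Theorem \ref{thm:err} are uniform in the prior.
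\end{proof}

\subsection{RCp and normal covariates as extreme cases}

We can now say how the normal theory compares with the general one. Let
$$
q(Q)=\frac1n\sup_{\|B\|_{\rm op}\le1}\mE\big|x^TBx-\tr B\big|.
$$
For normal covariates, $q(Q)\le\sqrt{2p}/n$.

\begin{cor}\label{cor:normal}
Assume (A1) and (A3), and let $Q_0=N(0,I_p)$. For every $Q$ with $\mE[xx^T]=I_p$, whether or not it satisfies (A2),
$$
\InfR_n(Q)\le\InfR_n(Q_0)+o(n).
$$
If $Q$ satisfies (A2) and $q(Q)\to0$, then $\InfR_n(Q)=\InfR_n(Q_0)+o(n)$.
\end{cor}

\begin{proof}
Let $\Psi^\circ$ be defined as in \eqref{eq:star}, with weights restricted to constants. It does not depend on $Q$, and $\InfR_n(Q)\le\Psi^\circ+2R^2\sqrt n$ by Theorem \ref{thm:upper}. For a weight with mean $\bar w$, duality of the trace and operator norms gives $\tr|A_w-\bar wI_p|\le nq(Q)$. So \eqref{eq:trace} implies, for every prior,
\begin{equation}\label{eq:const}
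\Psi(w)\ge\Psi(\bar w)+n\big(c(w)-c(\bar w)\big)-Rn\sqrt{q(Q)}.
\end{equation}
Here $c(w)\ge c(\bar w)$ by convexity. Under (A2) and $q(Q)\to0$, Theorem \ref{thm:info} thus gives $\InfR_n(Q)=\Psi^\circ+o(n)$. This applies in particular to $Q_0$.
\end{proof}

Let $\mathrm{df}=\sum_{i=1}^n\mE[\partial\hat f_n(x_i)/\partial y_i]$ be the degrees of freedom of the Bayes rule, and $d=\mathrm{df}/n$. Let $\OptR$ be $\ErrR_n$ minus the expected training error.

\begin{cor}
Assume (A1)--(A3), and that there is no jump at $n$. Then $d=\mE h+o(1)$, and
$$
\OptR=d\Big(2+\frac d{1-d}\Big)+\frac1{(1-d)^2}\,\mE\frac{(h-d)^2}{1-h}+o(1).
$$
If also the prior is regular and $q(Q)\to0$, the second term tends to zero.
\end{cor}

\begin{proof}
Differentiating the posterior mean gives $\partial\hat f_n(x_i)/\partial y_i=\Var(x_i^T\beta\,|\,D_n)$. So $d=\ErrS_n-1$, and by Stein's formula the Same-X optimism is $2d$. Now use Theorem \ref{thm:err} and the identity
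$$
\frac1{1-h}=\frac1{1-d}+\frac{h-d}{(1-d)^2}+\frac{(h-d)^2}{(1-d)^2(1-h)}.
$$
The factor $1-d$ stays away from zero, since \eqref{eq:fp} and Jensen's inequality give $1-\mE h\ge1/(1+R^2)$.

For the last claim we may take $T$ constant. At a minimizer, \eqref{eq:const} gives $\Var(h)/4\le c(w)-c(\bar w)\le R\sqrt{q(Q)}$. As $1/(1-h)$ is bounded in $L^2$, the second term tends to zero.
\end{proof}

The first term is the asymptotic RCp penalty of \citet{rt}, with $\mathrm{df}$ in place of $p$. The second is nonnegative and measures how much $h$ varies. For Bayes rules in this setting, RCp can therefore err asymptotically only by being too optimistic.

\section{Discussion}

Under (A1)--(A3), the information in a Random-X linear regression with normal noise is determined by a weighted Fixed-X regression. Away from jumps, so are its optimal prediction errors. We close with the limits of this result.

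\paragraph{The kurtosis condition.}
Some restriction on the covariates is needed. Let $p=n$, let $x$ be a uniformly chosen basis vector times $\sqrt p$, and let the $\beta_j$ be independent and uniform on $\pm R/\sqrt p$. This prior is regular. A fraction $1/e$ of the coordinates is asymptotically never observed, so $\InfR_n/n\le(1-1/e)\log2+o(1)$. But the potential separates over coordinates, and $\min_w\Psi/n\to\log2$ as $R\to\infty$. Thus Theorem \ref{thm:info}(ii) fails without (A2). We have not identified the weakest sufficient condition. The $t(4)$ covariates simulated by \citet{rt} narrowly miss ours.

\paragraph{Other response models.}
Normal noise and a correctly specified prior are used throughout. In particular, the ordering \eqref{eq:order} relies on the fact that more data never increase the Bayes risk. Misspecified means, where excess bias is the main concern, would need another argument.

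\paragraph{Rates and computation.}
Theorems \ref{thm:upper} and \ref{thm:clt} are finite-sample statements, but our lower bound has no explicit rate. The potential need not be convex, and among the solutions of \eqref{eq:fp} only the global minimizers are shown to describe the Bayes rule. We make no claim that either can be computed efficiently.

\begin{thebibliography}{99}\small

\bibitem[Barbier et~al.(2019)]{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.

\bibitem[Barbier and Macris(2019)]{bm} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019.

\bibitem[Barbier et~al.(2020)]{bmdk} J.~Barbier, N.~Macris, M.~Dia and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

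\bibitem[Barbier et~al.(2018)]{bmmk} J.~Barbier, N.~Macris, A.~Maillard and F.~Krzakala. The mutual information in random linear estimation beyond i.i.d.\ matrices. \emph{Proc. ISIT}, 2018.

\bibitem[Diaconis and Freedman(1984)]{df} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12, 1984.

\bibitem[El~Karoui(2009)]{elkaroui} N.~El~Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.}, 19, 2009.

\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Guo and Verd\'u(2005)]{gv} D.~Guo and S.~Verd\'u. Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

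\bibitem[Korada and Macris(2010)]{km} S.~B. Korada and N.~Macris. Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inform. Theory}, 56, 2010.

\bibitem[Li et~al.(2024)]{lfsw} Y.~Li, Z.~Fan, S.~Sen and Y.~Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. \emph{IEEE Trans. Inform. Theory}, 70, 2024.

\bibitem[Mai and Liao(2024)]{ml} X.~Mai and Z.~Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.

\bibitem[Montanari(2008)]{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecomm.}, 19, 2008.

\bibitem[Montanari and Saeed(2022)]{ms} A.~Montanari and B.~Saeed. Universality of empirical risk minimization. arXiv:2202.08832, 2022.

\bibitem[Mourtada(2022)]{mourtada} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50, 2022.

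\bibitem[Reeves(2020)]{reeves} G.~Reeves. Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inform. Theory}, 1, 2020.

\bibitem[Reeves and Pfister(2019)]{rp} G.~Reeves and H.~D. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem[Reeves et~al.(2018)]{rpd} G.~Reeves, H.~D. Pfister and A.~Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{Proc. ISIT}, 2018.

\bibitem[Rosset and Tibshirani(2020)]{rt} S.~Rosset and R.~J. Tibshirani. From Fixed-X to Random-X regression: bias-variance decompositions, covariance penalties, and prediction error estimation. \emph{J. Amer. Statist. Assoc.}, 115, 2020. arXiv:1704.08160.

\bibitem[Sudakov(1978)]{sudakov} V.~N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.}, 19, 1978.

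\bibitem[Tanaka(2002)]{tanaka} T.~Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem[Tikhomirov(1980)]{tikhomirov} A.~N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.}, 25, 1980.

\bibitem[Wen et~al.(2025)]{wen} G.~G. Wen, H.~Hu, Y.~M. Lu, Z.~Fan and T.~Misiakiewicz. When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. arXiv:2512.03325, 2025.

\bibitem[Wu and Verd\'u(2012)]{wv} Y.~Wu and S.~Verd\'u. Functional properties of minimum mean-square error and mutual information. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[Xu et~al.(2025)]{xmzk} Y.~Xu, A.~Maillard, L.~Zdeborov\'a and F.~Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. \emph{Proc. COLT}, 2025.

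\bibitem[Yaakoubi et~al.(2026)]{yaakoubi} C.~Yaakoubi, C.~Louart, M.~Tiomoko and Z.~Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

\end{thebibliography}

\end{document}
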